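# A Sharp Count of False Alarms for Output Feedback Barrier Pairs with Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier pair protects an uncertain plant by engaging a safety controller when an upper bound for the unmeasured barrier function reaches one. The true value at such an alarm may be well below one. We ask how often this must happen when the operator's bounded input is arbitrary and probing is not allowed. We consider linear plants with $m$ inputs, constant unknown parameters, zero initial state, and a small disturbance bound $\bar w$. Three cases are covered: a fixed barrier function for minimal single-input single-output plants, a fixed barrier function with a left-invertible uncertainty channel, and a barrier function defined by the predicted input-output response. We construct a fault detector for which the margins $g_0,g_1,\dots$ by which the alarms are early satisfy
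$$\sum_{j\ge1}\log^+\frac{g_j}{K\bar w}\le(m-1)\log\frac1{\bar w},$$
where $K$ depends on the plant family and the design. Thus at most $m$ alarms are early by more than $K\bar w^{1/m}$, however many states and parameters the plant has. In the first case, one intervention identifies the plant to accuracy $O(\bar w)$. For every $m$, an example shows that no deterministic switching system can improve the inequality, except through the value of $K$.

## I. Introduction

A barrier pair [3] leaves an operator in control of a system until a safety controller is needed. He and Tanaka [1] extended barrier pairs to uncertain single-input single-output (SISO) systems with dynamic output feedback, and later to multivariable systems [2]. As in [4], their fault detector uses an identifier-based estimator [5] to maximize the barrier function over all possible plant parameters. This guarantees safety. However, a plant that is merely possible can take control away from the operator again and again.

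Learning the parameters reduces such conservatism [6]. Under state feedback, the conservatism vanishes with persistent excitation [7], and it becomes small asymptotically without excitation if the uncertainty is matched [8]. The closest counting result is [9], which builds on [10]. It triggers an identifier near the boundary of the safe set and needs at most one update per unknown parameter, assuming a measured state and no disturbance. Mistake bounds for online control [11] and dimension arguments in online learning [12], [13] also scale with the size or dimension of the parameter set.

These counts do not exploit the fact that every alarm is followed by an experiment, namely the response to the safety controller. Switching between regulators is a classical source of identifiability [14]. Here, however, the experiment is short and noisy, and the operator chooses everything that precedes it. In this paper, we determine what it reveals. We make three contributions.

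1. In Sec. III, we add one quadratic parameter test per intervention to the fault detector of [1]. The safety controller and the hysteresis logic are unchanged.
2. In Sec. IV, we prove the inequality in the abstract for small $\bar w$, under any of the three conditions of Assumption 1. Unlike the count in [9], ours is the number of inputs, and it holds with partial state information and adversarial disturbances. For the SISO plants of [1] without pole-zero cancellations, only the first alarm can be early by more than $O(\bar w)$.
3. In Sec. V, we give a plant family on which every sequence of margins allowed by the inequality, with another constant, can be forced on any admissible switching system. For a fixed margin and small $\bar w$, the optimal number of false alarms on this family is exactly $m$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\log^+x\triangleq\log\max\{x,1\}$. The matrix $S_p$ selects the plant state from the closed-loop state. The letter $c$ denotes positive constants that may change from line to line. They depend only on the plant family, the barrier pair, the input limit, and the design choices $B_z,\gamma,\underline\varepsilon$ below. They never depend on the true parameter, the signals, $\bar w$, or the number of alarms.

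## II. Preliminaries

This section describes the plant and the barrier pair, and then defines false alarms.

### A. State Model

The plant $\Sigma_p$ has state $x_p\in\mathbb R^n$, input $u\in\mathbb R^m$, and dynamics
$$\dot x_p=A_0x_p+\Gamma(\delta)\phi,\qquad y=C_0x_p+w,\qquad \phi\triangleq\begin{bmatrix}y\\u\end{bmatrix}.\tag{1}$$
The pair $(A_0,C_0)$ is detectable, $|w|\le\bar w$, and
$$\Gamma(\delta)=\begin{bmatrix}B_y(\delta)&B_u(\delta)\end{bmatrix}=\Gamma_0+\sum_{i=1}^{n_p}\delta_i\Gamma_i .$$
The parameter $\delta\in\Delta\triangleq[-1,1]^{n_p}$ is constant and unknown. The model of [1] is the SISO case in observer canonical form.

The safety controller $\Sigma_k$ is $\dot x_k=A_kx_k+B_ky$, with output $\Sigma_k(y)=C_kx_k$. Its state is updated at all times. All states start at zero.

Let $x_{\mathsf{CL}}\triangleq[x_p^\top\ x_k^\top]^\top$, and let $v\triangleq u-C_kx_k$ be the deviation from the safety controller. Then
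$$\dot x_{\mathsf{CL}}=A_\delta x_{\mathsf{CL}}+S_p^\top B_u(\delta)v+E_\delta w,\qquad \phi=C_\phi x_{\mathsf{CL}}+\begin{bmatrix}w\\v\end{bmatrix},\tag{2}$$
where $C_\phi\triangleq\operatorname{diag}(C_0,C_k)$ and
$$A_\delta\triangleq\begin{bmatrix}A_0+B_y(\delta)C_0&B_u(\delta)C_k\\B_kC_0&A_k\end{bmatrix},\qquad E_\delta\triangleq\begin{bmatrix}B_y(\delta)\\B_k\end{bmatrix}.$$

### B. Barrier Pairs

**Definition 1.** A barrier pair consists of $\Sigma_k$ and seminorms $\mathbf B_\delta(x_{\mathsf{CL}})$, jointly continuous in $(\delta,x_{\mathsf{CL}})$, such that for some $\bar w_0>0$ and all $\delta\in\Delta$:

- (a) $A_\delta$ is Hurwitz, and $\{\mathbf B_\delta\le1\}$ is invariant when $v=0$ and $|w|\le\bar w_0$.
- (b) $\mathbf B_\delta(x_{\mathsf{CL}})\le1$ implies the state constraint $x_p\in\mathcal X_s$ and the input limit $|C_kx_k|\le\bar u$.

The pairs synthesized in [1] satisfy this definition with $\mathbf B_\delta(x)=\sqrt{x^\top Px}$.

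We fix $B_z$ such that $A_z\triangleq A_0-B_zC_0$ is Hurwitz. We also fix $\gamma>0$ such that the eigenvalues of $A_z$ and of every $A_\delta$ lie in $\operatorname{Re}s<-\gamma$.

The barrier value must be related to what can be measured.

**Assumption 1.** At least one of the following holds.

- **(A1)** $\mathbf B_\delta$ does not depend on $\delta$, and every plant in the family is SISO, controllable, and observable.
- **(A2)** $\mathbf B_\delta$ does not depend on $\delta$. The ranges of $\Gamma_1,\dots,\Gamma_{n_p}$ lie in the range of a matrix $\tilde B$ for which $C_0(sI-A_0)^{-1}\tilde B$ has full column rank over $\mathbb R(s)$.
- **(A3)** $\mathbf B_\delta(x)=\mathcal N(t\mapsto C_\phi e^{A_\delta t}x)$, where $\mathcal N$ is a fixed seminorm on signals with $\mathcal N(z)\le c\sup_{t\ge0}e^{\gamma t}|z(t)|$.

In the setting of [1], (A1) says that numerator and denominator are coprime.

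Condition (A3) places no structural restriction on the plant. For the constraint $|C_0x_p|\le\bar y$, take any $\Sigma_k$ that stabilizes the family, and let
$$\mathcal N(y,u)=\sup_{t\ge0}e^{\gamma t}\max\{|y(t)|/\bar y,\ |u(t)|/\bar u\}.$$
When $v=0$, this gives $\mathbf B_\delta(x_{\mathsf{CL}}(t))\le e^{-\gamma t}\mathbf B_\delta(x_{\mathsf{CL}}(0))+c\bar w(1-e^{-\gamma t})$. Hence Definition 1 holds for small $\bar w_0$. The unit sub-level set is an exponentially weighted maximal output admissible set [15].

### C. Problem Statement

The operator supplies an arbitrary measurable input $\hat u$ with $|\hat u|\le\bar u$. A *switching system* $\Sigma_s$ is a deterministic causal rule that observes $y$ and $\hat u$ and selects $u=\hat u$ or $u=\Sigma_k(y)$. It switches finitely often on bounded intervals. It may use $\bar w$ and the description of the family, but not $\delta$.

An *intervention* is a maximal interval $[t_j,t_j')$ on which $\Sigma_k$ is selected, with $j=0,1,\dots$. Its start $t_j$ is an *alarm*, and the *margin* of that alarm is
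$$g_j\triangleq1-\mathbf B_\delta(x_{\mathsf{CL}}(t_j)).$$
An alarm is *$\eta$-false* if $g_j\ge\eta$. We call $\Sigma_s$ *admissible* if, for all $\delta$, $w$, and $\hat u$, it keeps $\mathbf B_\delta(x_{\mathsf{CL}})\le1$ and ends every intervention in finite time.

**Problem 1.** Find an admissible switching system that minimizes the worst-case number of $\eta$-false alarms over an infinite horizon.

## III. Robust Fault Detection

In this section, we construct the switching system and prove that it is admissible.

### A. Identifier-Based Estimator

For a candidate parameter $\theta\in\Delta$, define
$$\dot{\hat x}_p(\theta)=A_z\hat x_p(\theta)+\Gamma(\theta)\phi+B_zy,\qquad \rho(\theta)\triangleq y-C_0\hat x_p(\theta).$$
The estimate is affine in $\theta$, since
$$\hat x_p(\theta)=\hat x_p(0)+\sum_i\theta_i\tilde x_i,\qquad \dot{\tilde x}_i=A_z\tilde x_i+\Gamma_i\phi .$$
In the SISO canonical case, it is the estimate produced by the two filters of [1], [5].

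The error $e\triangleq x_p-\hat x_p(\delta)$ obeys $\dot e=A_ze-B_zw$. With $c_e\triangleq\int_0^\infty|e^{A_zt}B_z|\,dt$, we therefore have
$$|e|\le c_e\bar w,\qquad|\rho(\delta)|\le\nu\triangleq(1+|C_0|c_e)\bar w.\tag{3}$$

### B. Barrier Function Estimation

At the end of intervention $j$, we discard every $\theta$ that fails the test
$$\int_0^{t_j'}e^{-2\gamma(t_j'-t)}|\rho(t,\theta)|^2dt\le\frac{\nu^2}{2\gamma}.\tag{4}$$
This is a set-membership test of the energy type [16]. Its left side is a convex quadratic in $\theta$ whose coefficients are generated by first-order filters.

Let $\Delta(t)$ be the set of parameters that remain at time $t$. Choose $c_B$ with $\mathbf B_\theta(x)\le c_B|x|$ for all $\theta$ and $x$, and define
$$\bar{\mathbf B}(t)\triangleq\max_{\theta\in\Delta(t)}\mathbf B_\theta(\hat x_{\mathsf{CL}}(t,\theta))+c_Bc_e\bar w,\qquad\hat x_{\mathsf{CL}}(\theta)\triangleq\begin{bmatrix}\hat x_p(\theta)\\x_k\end{bmatrix}.\tag{5}$$

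### C. Switching Logic of $\Sigma_s$

Fix $\underline\varepsilon\in(0,1)$. Starting with $u=\hat u$, the system raises an alarm when $\bar{\mathbf B}$ reaches $1$. When $\bar{\mathbf B}$ falls to $\underline\varepsilon$, it restores $u=\hat u$ and applies (4).

For the analysis, stack $x_{\mathsf{CL}},\tilde x_1,\dots,\tilde x_{n_p}$ into $\xi\in\mathbb R^{n_\xi}$. By (2),
$$\dot\xi=\mathcal A\xi+\mathcal Bv+\mathcal Ew.\tag{6}$$
These matrices are continuous in $\delta$, and $\mathcal A$ is block triangular with diagonal blocks $A_\delta,A_z,\dots,A_z$. By compactness, $|e^{\mathcal At}|\le ce^{-\gamma't}$ for a fixed $\gamma'>\gamma$.

Define $Z_\theta$ by $Z_\theta\xi=\sum_i(\theta_i-\delta_i)\tilde x_i$. Then
$$\hat x_{\mathsf{CL}}(\theta)=x_{\mathsf{CL}}+S_p^\top(Z_\theta\xi-e),\qquad\rho(\theta)=\rho(\delta)-C_0Z_\theta\xi.\tag{7}$$
In particular,
$$\bar{\mathbf B}\le c(|\xi|+\bar w).\tag{8}$$

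**Proposition 1.** There are constants $0<\tau\le T$ such that, for all sufficiently small $\bar w$, this switching system is admissible and $\tau\le t_j'-t_j\le T$ for all $j$.

*Proof.* By (3), $\delta$ passes every test. The triangle inequality then gives $\mathbf B_\delta(x_{\mathsf{CL}})\le\bar{\mathbf B}$. Also, $\bar{\mathbf B}(0)<1$ for small $\bar w$. The function $\bar{\mathbf B}$ is continuous between tests and cannot increase at a test. Hence $\mathbf B_\delta\le1$ while the operator is in control, and Definition 1(a) preserves this during interventions.

It follows that $|v|\le2\bar u$. By (6) and (7), $\xi$ and the time derivative of $\hat x_{\mathsf{CL}}(\theta)$ are bounded by a constant. Thus $\bar{\mathbf B}$ is uniformly Lipschitz between tests, and it needs at least a fixed time $\tau$ to fall from $1$ to $\underline\varepsilon$. This also prevents the switching times from accumulating.

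During an intervention, $v=0$. Hence (6) and (8) give $\bar{\mathbf B}(t)\le c(e^{-\gamma(t-t_j)}+\bar w)$. If $c\bar w\le\underline\varepsilon/2$, the intervention ends within a fixed time $T$. ∎

## IV. False Alarm Analysis

In this section, we show that an intervention constrains the remaining parameters at all frequencies in a disc, along one frequency-dependent input direction. We then use the fact that only $m$ such directions can be independent. Throughout, $0<\bar w<1$ is small enough for Proposition 1.

### A. Information from One Intervention

Choose concentric closed discs $\mathbb D_1\subset\mathbb D_2\subset\mathbb D_3$ in $\operatorname{Re}s<-\gamma$, with distinct radii. We require the interior of $\mathbb D_1$ to contain the spectrum of $\mathcal A$ for every $\delta$. This is possible because these spectra form a compact subset of the open half-plane. Write $\|f\|_i\triangleq\max_{s\in\mathbb D_i}|f(s)|$.

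Define the polynomials
$$\chi(s)\triangleq\det(sI-\mathcal A),\qquad N_\theta(s)\triangleq Z_\theta\operatorname{adj}(sI-\mathcal A)\mathcal B,\qquad R_\theta\triangleq C_0N_\theta,$$
and the entire $\mathbb C^m$-valued functions
$$V_j(s)\triangleq\int_0^{t_j}e^{s(t_j-t)}v(t)\,dt.$$
We have $\|R_\theta\|_3\le c$ and $\|V_j\|_3\le2\bar u/\gamma$.

Let $\xi^0$ solve (6) with the same signal $v$ and with $w=0$, so that $|\xi-\xi^0|\le c\bar w$. Cauchy's formula for the matrix exponential gives
$$e^{\mathcal At}\xi^0(t_j)=\frac1{2\pi \mathrm i}\oint_{\partial\mathbb D_1}e^{st}(sI-\mathcal A)^{-1}\mathcal BV_j(s)\,ds.$$
On this contour, $|\chi|$ is bounded below uniformly in $\delta$. Hence, for $t\ge0$,
$$\begin{gathered}|\xi^0(t_j)|\le c\|V_j\|_1,\qquad|Z_\theta\xi^0(t_j)|\le c\|N_\theta V_j\|_1,\\ |C_0Z_\theta e^{\mathcal At}\xi^0(t_j)|\le ce^{-\gamma t}\|R_\theta V_j\|_1.\end{gathered}\tag{9}$$
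At the first alarm, (8) and (9) give $1\le c(\|V_0\|_1+\bar w)$. From now on, we take $\bar w$ small enough that this implies
$$\|V_0\|_1\ge1/c.\tag{10}$$

**Lemma 1.** If $\theta$ passes test (4) for intervention $j$, then $\|R_\theta V_j\|_3\le c\bar w$.

*Proof.* Let $H\triangleq C_0Z_\theta$ and $h\triangleq H\xi^0$. By (3) and (7), $|h+\rho(\theta)|\le c\bar w$. Since $\tau\le t_j'-t_j\le T$, test (4) implies
$$\int_0^{t_j}e^{-2\gamma(t_j-t)}|h|^2dt+\int_{t_j}^{t_j+\tau}|h|^2dt\le c\bar w^2.\tag{11}$$
Integrating the derivative of $e^{s(t_j-t)}\xi^0(t)$ over $[0,t_j]$ gives
$$\mathcal BV_j(s)=(sI-\mathcal A)\int_0^{t_j}e^{s(t_j-t)}\xi^0(t)\,dt+\xi^0(t_j).$$
Multiplying by $H\operatorname{adj}(sI-\mathcal A)$, we obtain
$$R_\theta(s)V_j(s)=\chi(s)\int_0^{t_j}e^{s(t_j-t)}h(t)\,dt+H\operatorname{adj}(sI-\mathcal A)\xi^0(t_j).\tag{12}$$

The disc $\mathbb D_3$ has positive distance from the line $\operatorname{Re}s=-\gamma$. By Cauchy–Schwarz and (11), the first term in (12) is at most $c\bar w$ on $\mathbb D_3$.

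For the second term, note that $v=0$ on $[t_j,t_j+\tau)$. On this interval, each component of $h$ solves $\chi(d/dt)h=0$, and the initial data are $H\mathcal A^l\xi^0(t_j)$ for $0\le l<n_\xi$. The squared $L^2$ norm of a scalar solution over an interval of length $\tau$ is a positive definite quadratic form in its initial data. This form is continuous in $\delta$, so it is uniformly positive definite. Thus (11) gives $|H\mathcal A^l\xi^0(t_j)|\le c\bar w$ for $l<n_\xi$.

By Cayley–Hamilton, $\operatorname{adj}(sI-\mathcal A)$ is a combination of these powers of $\mathcal A$, with coefficients bounded on $\mathbb D_3$. The second term is therefore also at most $c\bar w$. ∎

We will need to divide by polynomials whose zeros are unknown. The following standard minimum-modulus estimate allows this.

**Lemma 2.** Let $q$ be a scalar polynomial of degree at most a fixed number $n_q$, and let $f$ be an entire vector function. Then $\|q\|_3\|f\|_i\le c\|qf\|_{i+1}$ for $i=1,2$.

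*Proof.* Assume $q\ne0$. Take $n_q+1$ concentric circles between $\partial\mathbb D_i$ and $\partial\mathbb D_{i+1}$, with a fixed spacing $2\sigma$. Each zero of $q$ is at distance less than $\sigma$ from at most one circle. Hence some circle has distance at least $\sigma$ from all zeros.

For $s$ on that circle, $s'\in\mathbb D_3$, and any zero $z$,
$$|s'-z|\le(1+\operatorname{diam}\mathbb D_3/\sigma)\,|s-z|.$$
Multiplying over the zeros gives $\|q\|_3\le c|q(s)|$ on the circle. The maximum principle for $f$ completes the proof. ∎

### B. Margin of One Alarm

Next, we show that a large margin requires a remaining parameter whose predicted output is wrong.

**Lemma 3.** Under Assumption 1, for each alarm $j$ there is $\theta^j\in\Delta(t_j)$ such that
$$g_j\le c\big(\|R_{\theta^j}V_j\|_2+\bar w\big).$$

*Proof.* Let $\theta=\theta^j$ attain the maximum in (5) at $t_j$, and put $\tilde\Gamma\triangleq\Gamma(\theta)-\Gamma(\delta)$. Let $x(t)$ be the $x_{\mathsf{CL}}$ block of $e^{\mathcal At}\xi^0(t_j)$, and let $d(t)\triangleq Z_\theta e^{\mathcal At}\xi^0(t_j)$. Since $\bar{\mathbf B}(t_j)=1$, (7) gives
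$$g_j\le\mathbf B_\theta\big(x(0)+S_p^\top d(0)\big)-\mathbf B_\delta(x(0))+c\bar w.\tag{13}$$

Under (A1) or (A2), the two seminorms coincide. By (9), it then suffices to prove
$$\|N_\theta V_j\|_1\le c\|R_\theta V_j\|_2.\tag{14}$$
If $\Phi$ is the transfer matrix from $v$ to $\phi$ in (2), then
$$N_\theta(s)=\chi(s)(sI-A_z)^{-1}\tilde\Gamma\,\Phi(s).\tag{15}$$

*Case (A1).* Formula (15) defines polynomials $N$ and $R=C_0N$ for every $\tilde\Gamma\in\mathbb R^{n\times2}$. They are linear in $\tilde\Gamma$ and continuous in $\delta$. We claim that $R=0$ implies $\tilde\Gamma=0$.

Write the true plant transfer function as $\beta/\alpha$, with $\alpha,\beta$ coprime and $\deg\alpha=n$. Then $\Phi=[\beta/\alpha\ \ 1]^\top\Phi_u$, where $\Phi_u(\infty)=1$. Also,
$$C_0(sI-A_z)^{-1}\tilde\Gamma=\frac{[\pi_y\ \ \pi_u]}{\det(sI-A_z)}$$
for polynomials $\pi_y,\pi_u$ of degree less than $n$. If $R=0$, then $\pi_y\beta+\pi_u\alpha=0$. Hence $\alpha$ divides $\pi_y$, which forces $\pi_y=\pi_u=0$. Output injection preserves observability, so $(A_z,C_0)$ is observable and $\tilde\Gamma=0$.

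Compactness of $\Delta$ and of the unit sphere in $\mathbb R^{n\times2}$ now gives
$$|\tilde\Gamma|\le c\|R_\theta\|_3\qquad\text{for all }\theta\in\Delta.\tag{16}$$
Since $\|N_\theta\|_1\le c|\tilde\Gamma|$, Lemma 2 with $q=R_\theta$ proves (14).

*Case (A2).* We have
$$C_0(sI-A_z)^{-1}\tilde B=\big(I+C_0(sI-A_0)^{-1}B_z\big)^{-1}C_0(sI-A_0)^{-1}\tilde B,$$
so the left side has a rational left inverse. Clearing denominators gives a fixed scalar polynomial $q\neq0$ and a fixed polynomial matrix $L$ with
$$q(s)(sI-A_z)^{-1}\tilde B=L(s)C_0(sI-A_z)^{-1}\tilde B.$$
By (15), $qN_\theta=LR_\theta$. Lemma 2 with $f=N_\theta V_j$ proves (14).

*Case (A3).* We have $\dot x=A_\delta x$ and $\dot d=A_zd+\tilde\Gamma C_\phi x$. Moreover,
$$A_\theta=A_\delta+S_p^\top\tilde\Gamma C_\phi,\qquad A_\theta S_p^\top=S_p^\top A_0+E_\theta C_0.$$
Therefore $\zeta\triangleq x+S_p^\top d$ satisfies
$$\dot\zeta=A_\theta\zeta-(E_\theta+S_p^\top B_z)C_0d,\qquad|C_\phi\zeta-C_\phi x|=|C_0d|.$$
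By (9), $|C_0d(t)|\le ce^{-\gamma t}\|R_\theta V_j\|_1$. Since $|e^{A_\theta t}|\le ce^{-\gamma't}$ with $\gamma'>\gamma$, variation of constants yields
$$|C_\phi e^{A_\theta t}\zeta(0)-C_\phi e^{A_\delta t}x(0)|\le ce^{-\gamma t}\|R_\theta V_j\|_1.$$
The triangle inequality for $\mathcal N$ and (13) complete the proof. ∎

### C. Number of False Alarms

The next lemma uses a maximal determinant, as in barycentric spanners [17]. Volume arguments in online learning [13] take determinants of past data in parameter space. Here, we take $m\times m$ determinants of the models responsible for *future* alarms. These determinants are polynomials, so Lemma 2 applies to them.

**Lemma 4.** Let $r_0,\dots,r_k$ be polynomial rows of length $m$ and degree at most $n_\xi$. Let $F_0,\dots,F_k$ be entire $\mathbb C^m$-valued functions. Suppose that $\|r_j\|_3\le1$ and $\|F_j\|_3\le1$ for all $j$, and that $\|r_jF_i\|_3\le\bar w$ for $i<j$. Then
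$$\prod_{j=0}^k\|r_jF_j\|_2\le c^{k+1}\bar w^{\,k+1-m}.$$

*Proof.* For $0\le j\le k+1$, let $\mathcal R_j$ consist of $r_j,\dots,r_k$ and the $m$ rows of $\bar wI$. Let $\Psi_j$ be the largest value of $\|\det M\|_3$ over $m\times m$ matrices $M$ with rows in $\mathcal R_j$. Then $\Psi_j\ge\Psi_{k+1}=\bar w^m$. Hadamard's inequality gives $\Psi_0\le1$.

Fix $j\le k$, and let $M$ attain $\Psi_{j+1}$. Denote its rows by $\mu_1,\dots,\mu_m$, and let $M_l$ be $M$ with row $l$ replaced by $r_j$. Cramer's rule gives
$$(\det M)\,r_jF_j=\sum_{l=1}^m(\det M_l)\,\mu_lF_j.$$
Each $\mu_l$ belongs to $\mathcal R_{j+1}$, so $\|\mu_lF_j\|_3\le\bar w$. Each $M_l$ has rows in $\mathcal R_j$, so $\|\det M_l\|_3\le\Psi_j$. Since $\deg\det M\le mn_\xi$, Lemma 2 gives
$$\Psi_{j+1}\|r_jF_j\|_2\le c\bar w\,\Psi_j.$$
Multiplying these inequalities over $j$ proves the claim. ∎

We can now state the main result.

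**Proposition 2.** Under Assumption 1, there are constants $K$ and $\bar w_1>0$ with the following property. For $0<\bar w\le\bar w_1$, the switching system of Sec. III is admissible, and for all $\delta$, $w$, and $\hat u$,
$$\boxed{\ \sum_{j\ge1}\log^+\frac{g_j}{K\bar w}\le(m-1)\log\frac1{\bar w}\ }\tag{17}$$
Consequently, for $\eta>K\bar w$, the number of $\eta$-false alarms is at most
$$1+\left\lfloor\frac{(m-1)\log(1/\bar w)}{\log\big(\eta/(K\bar w)\big)}\right\rfloor.\tag{18}$$
In particular, at most $m$ alarms have margin greater than $K\bar w^{1/m}$.

*Proof.* Let $K_0$ be twice the constant in Lemma 3. Take any $k\ge1$ alarms $1\le j_1<\dots<j_k$ with margins greater than $K_0\bar w$, and put $j_0\triangleq0$.

For $l\ge1$, Lemma 3 provides a row $r_l$ of $R_{\theta^{j_l}}$ with $\|r_lV_{j_l}\|_2\ge g_{j_l}/c$. The parameter $\theta^{j_l}$ has passed all earlier tests. By Lemma 1, $\|r_lV_{j_i}\|_3\le c\bar w$ for $i<l$.

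The row $r_0$ has no earlier test to pass. By (10), we can choose it as a row of the identity matrix with $\|r_0V_0\|_2\ge1/c$.

After dividing all rows and all $V_{j_l}$ by one constant, we can apply Lemma 4. Since $k+1\le2k$, it gives a constant $K\ge K_0$, independent of $k$, such that
$$\prod_{l=1}^kg_{j_l}\le(K\bar w)^k\,\bar w^{1-m}.$$
Taking logarithms bounds every finite sum of nonzero terms in (17), which proves (17).

Each $\eta$-false alarm after the first alarm contributes at least $\log(\eta/(K\bar w))$, which proves (18). Finally, $m$ later alarms with margins greater than $K\bar w^{1/m}$ would contribute more than $(m-1)\log(1/\bar w)$. ∎

For SISO plants, the first intervention also completes the identification.

**Proposition 3.** Under (A1) and for $0<\bar w\le\bar w_1$, every $\theta$ that passes the first test satisfies $|\Gamma(\theta)-\Gamma(\delta)|\le c\bar w$. Moreover,
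$$0\le\bar{\mathbf B}(t)-\mathbf B_\delta(x_{\mathsf{CL}}(t))\le c\bar w\qquad\text{for all }t\ge t_0'.$$
This remains true if all later tests are omitted.

*Proof.* By (10), (16), and Lemmas 2 and 1,
$$|\Gamma(\theta)-\Gamma(\delta)|\le c\|R_\theta\|_3\|V_0\|_1\le c\|R_\theta V_0\|_2\le c\bar w.$$
The signal $d=Z_\theta\xi$ obeys $\dot d=A_zd+(\Gamma(\theta)-\Gamma(\delta))\phi$ with $d(0)=0$ and $|\phi|\le c$. Hence $|d|\le c\bar w$ at all times, and the claim follows from (5) and (7). Neither this argument nor Proposition 1 needs the later tests. ∎

## V. Example

In this section, we show that (17) is sharp for every $m$, even among switching systems that store all past data.

### A. System Model

Let $x_p=[x_1^\top\ x_2^\top]^\top$ with $x_1,x_2\in\mathbb R^m$, and consider
$$\dot x_1=-x_1+(4I+2\Theta)u,\qquad\dot x_2=x_1-x_2-\Theta u,\qquad y=x_2+w.\tag{19}$$
The parameters are the entries of $\Theta\in[-1,1]^{m\times m}$. The transfer matrix is
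$$G_\Theta(s)=\frac{4I+(1-s)\Theta}{(s+1)^2}.$$
The safety controller has no state and sets $u=0$. We take $\mathbf B=|x_p|$, $\bar u=1/2$, and the unit ball as $\mathcal X_s$. Here $B_y=0$ and $A_0+A_0^\top\preceq-I$, so this is a barrier pair.

Condition (A2) holds with $\tilde B=[2I\ \ {-I}]^\top$, and (A1) holds when $m=1$. Condition (A3) also holds, because $A_\delta=A_0$ and the state is a fixed bounded linear function of its free output response on $[0,1]$.

### B. Unavoidable False Alarms

All plants in this family agree at $s=1$. An input proportional to $e^t$ therefore hides $\Theta$ until it is interrupted, as in a zero-dynamics attack [18]. We first choose input directions that make each interruption reveal little.

**Lemma 5.** Let $0<\bar w\le1/5$, $k\ge0$, and $\eta_0\triangleq1/5$. Suppose that $\eta_1,\dots,\eta_k\in[\bar w,1/5]$ satisfy
$$\sum_{j=1}^k\log\frac{5\eta_j}{\bar w}\le(m-1)\log\frac1{\bar w}.\tag{20}$$
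Then there are $a_j,b_j\in\mathbb R^m$, $0\le j\le k$, such that
$$|a_j|=1,\qquad|b_j|\le1,\qquad b_j^\top a_j\ge4.8\,\eta_j,\qquad|b_j^\top a_i|\le\bar w\quad(i<j).$$

*Proof.* Take any unit vector as $a_0=b_0$. If $m=1$, then (20) forces $k=0$, so assume $m\ge2$.

We use the converse interlacing theorem [19, Sec. 4.3]. If a real symmetric $W$ has eigenvalues $\lambda_i$, and $\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\dots\ge\lambda_m'\ge\lambda_m$, then $W+aa^\top$ has eigenvalues $\lambda_i'$ for some real $a$.

Put
$$\sigma_j\triangleq\sum_{i=1}^j\frac{\log(5\eta_i/\bar w)}{\log(1/\bar w)},\qquad\lambda(\sigma)\triangleq\min\big\{1,\max\{\bar w^2,\bar w^{2-2\sigma}\}\big\}.$$
Then $0\le\sigma_j-\sigma_{j-1}\le1$ and $\sigma_j\le m-1$. We construct $W_j=\bar w^2I+\sum_{i\le j}a_ia_i^\top$ with largest eigenvalue at least $1$ and other eigenvalues $\lambda(\sigma_j-l)$, $l=0,\dots,m-2$. The matrix $W_0$ has this form.

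For $j\ge1$, monotonicity of $\lambda$ gives
$$\lambda(\sigma_{j-1}-l)\le\lambda(\sigma_j-l)\le\lambda(\sigma_{j-1}-l+1)\le1.$$
By telescoping, the required increases of the lower eigenvalues sum to at most $1$. Increase the largest eigenvalue by the remainder. The old and new eigenvalues interlace, so a suitable $a_j$ exists. The trace increases by $1$, so $|a_j|=1$.

The product of the lower eigenvalues of $W_j$ is $\bar w^{2(m-1-\sigma_j)}$. Hence
$$1+a_j^\top W_{j-1}^{-1}a_j=\frac{\det W_j}{\det W_{j-1}}\ge\frac{25\eta_j^2}{\bar w^2}.$$
Define $b_j\triangleq\bar wW_{j-1}^{-1}a_j/(a_j^\top W_{j-1}^{-1}a_j)^{1/2}$. Then $b_j^\top a_j\ge(25\eta_j^2-\bar w^2)^{1/2}\ge4.8\,\eta_j$. The remaining claims follow from
$$\bar w^2|b_j|^2+\sum_{i<j}(b_j^\top a_i)^2=b_j^\top W_{j-1}b_j=\bar w^2.\qquad∎$$

**Proposition 4.** Let $\bar w,\eta_0,\dots,\eta_k$ be as in Lemma 5, and let $\Sigma_s$ be any admissible switching system for (19). For $\Theta=0$ and $w=0$, some operator input produces $k+1$ distinct alarms with margins at least $\eta_0,\dots,\eta_k$, in this order.

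*Proof.* Put $\Theta_j\triangleq a_jb_j^\top$, $\beta_j\triangleq b_j^\top a_j\in(0,1]$, and $\epsilon\triangleq\bar w/50$. Each $\Theta_j$ belongs to the family. We first define the input. We then show that $\Theta_j$ cannot be excluded during stage $j$, and finally compare the barrier values.

Stage $j$ starts at a time $s_j$. The operator applies
$$\hat u=\varphi(t)a_j,\qquad\varphi(t)\triangleq\epsilon e^{t-s_j},$$
up to and including the next alarm, whose time we denote by $s_j'$. Outside the stages $\hat u=0$, so $u=0$ in either mode. We choose $s_j$ inside an interval of operator control, and so late that the responses of both plants $0$ and $\Theta_j$ to the past input satisfy $|x_p(s_j)|\le\epsilon$. This is possible because $A_0$ is Hurwitz and all interventions end.

For $\Theta\in\{0,\Theta_j\}$, the vector $\varphi(t)[((2I+\Theta)a_j)^\top\ a_j^\top]^\top$ solves (19) during the stage. Since $|e^{A_0t}|\le1$, the actual response satisfies
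$$\left|x_p(t)-\varphi(t)\begin{bmatrix}(2I+\Theta)a_j\\a_j\end{bmatrix}\right|\le(1+\sqrt{10})\epsilon\le5\epsilon.\tag{21}$$
Because $\sqrt5/2-5\epsilon>1$, an alarm must occur before $\varphi$ reaches $1/2$. Thus each stage ends, and the input limit is respected.

Now compare the noise-free outputs of plants $\Theta_j$ and $0$ on $[0,s_j']$. Their difference is $\Theta_ju$ filtered by $(1-s)/(s+1)^2$. The impulse response is $(2t-1)e^{-t}$, with $L^1$ norm $4e^{-1/2}-1<3/2$. In earlier stages $|\Theta_ju|\le\bar w/2$, so those stages contribute at most $3\bar w/4$. The current stage contributes
$$-\epsilon\beta_j(t-s_j)e^{-(t-s_j)}a_j,$$
whose norm is at most $\epsilon$.

The outputs therefore differ by at most $\bar w$. Plant $\Theta_j$, with an allowed disturbance, produces the same measurements and switching decisions up to $s_j'$. Since $\Sigma_s$ is admissible, that plant has $|x_p(s_j')|\le1$. Using $\Theta_ja_j=\beta_ja_j$ in (21), we obtain
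$$\varphi(s_j')\sqrt{5+4\beta_j}\le1+5\epsilon.$$
By convexity, $(1+4\beta/5)^{-1/2}\le1-\beta/4$ on $[0,1]$. For the true plant, (21) now gives
$$|x_p(s_j')|\le\sqrt5\,\varphi(s_j')+5\epsilon\le1-\frac{\beta_j}4+10\epsilon\le1-1.2\,\eta_j+\frac{\bar w}5\le1-\eta_j.\qquad∎$$

Condition (20) is (17) with $K$ replaced by $1/5$. Taking $\eta_1=\dots=\eta_k=\eta\in[\bar w,1/5]$ shows that (18), with the same replacement, is a lower bound. For system (19) and sufficiently small $\bar w$, the optimal value in Problem 1 is therefore as follows.

| Margin $\eta$ | Optimal number of $\eta$-false alarms |
|---|---|
| Fixed in $(0,1/5]$ | Exactly $m$ |
| $\bar w^\alpha$, where $0<\alpha<1$ and $\frac{m-1}{1-\alpha}$ is not a positive integer | Exactly $1+\left\lfloor\frac{m-1}{1-\alpha}\right\rfloor$ |
| $\kappa\bar w$, with fixed $\kappa>\max\{K,1\}$ | $1$ if $m=1$, and of order $\log(1/\bar w)$ if $m\ge2$ |

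For $m\ge2$, the operator can also force $m+1$ alarms with margin at least $\bar w^{1/m}/5$. Hence the exponent $1/m$ in Proposition 2 is optimal.

For comparison, a detector that always maximizes over the whole set $\Delta$, as in [1], never excludes $\Theta=a_0a_0^\top$. Repeating stage $0$ makes it raise infinitely many $1/5$-false alarms.

## VI. Discussion

Assumption 1 cannot be dropped, even for minimal plants. Consider
$$(s+1)(s+p)\,y=(s+p)\,u_1+u_2$$
in observer canonical form, with $p$ in a small interval around $2$. The zero controller and a common quadratic Lyapunov norm form a barrier pair. If $u_2=0$ and $w=0$, all these plants produce the same data, but their states $[p\ \ 1]^\top y$ do not all have the same norm. For the plant of smallest norm, every alarm has a margin bounded away from zero. If $\bar u$ is large enough, a constant $\hat u_1$ produces infinitely many alarms.

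The maximization in (5) need not be solved exactly under (A1) or (A2). After each test, choose any $\theta^\circ\in\Delta(t)$ and use
$$\mathbf B(\hat x_{\mathsf{CL}}(\theta^\circ))+c_B\sum_{l=1}^n\max_{\theta\in\Delta(t)}\big|[\hat x_p(\theta)-\hat x_p(\theta^\circ)]_l\big|+c_Bc_e\bar w.$$
Evaluating this bound takes $2n$ second-order cone programs and no enumeration of vertices. It is Lipschitz between tests and satisfies (8). It exceeds the true barrier value by at most $c(\max_{\theta\in\Delta(t)}|Z_\theta\xi|+\bar w)$. Our proofs therefore apply, with $\theta^j$ chosen to maximize $|Z_\theta\xi(t_j)|$. The detector stores one quadratic constraint per intervention. Under (A1), Proposition 3 shows that one constraint in total is enough.

The constants $K$ and $\bar w_1$ come partly from compactness. We have not estimated them, and they may be poor for high-order plants, near cancellations, or narrow hysteresis. Sharpness is proved in the worst case over plant families, so a particular family may need fewer false alarms. The lower bound does not cover randomized supervisors or supervisors that inject probing signals. Extending the count to unknown initial states and time-varying parameters remains open.
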